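# Tilting Towards a Vertex: A Short Proof of the Root-n Rate of VALISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Points are drawn from a Dirichlet distribution on an unknown simplex and observed with Gaussian noise. Chen, Ke and Zhang (2026) showed that the joint maximum likelihood estimator of the vertices, the noise variance and the Dirichlet parameter is root-$n$ consistent and asymptotically normal, up to relabelling. We give a short, self-contained proof. Along a ray, the log-Laplace transform of an observation has a quadratic term that reveals the variance and a linear term that reveals one vertex. One application of Jensen's inequality shows that this expansion can be differentiated in the parameter. The expansion gives identifiability, and its derivative gives invertibility of the Fisher information. The proof never computes a second derivative of the likelihood or an entry of the information matrix.

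*Key words and phrases:* Asymptotic normality, Dirichlet distribution, exponential tilting, Fisher information, identifiability, vertex hunting.

## 1. Introduction

Fix $K\ge 2$ points of $\mathbb R^r$ and collect them in a matrix $V=(V_1,\dots,V_K)$. We observe independent copies $X_1,\dots,X_n$ of

$$X=V\pi+Z,\qquad \pi\sim\mathrm{Dir}(\alpha),\qquad Z\sim\mathcal N_r(0,\sigma^2I_r),\tag{1.1}$$

where $\pi=(\pi(1),\dots,\pi(K))'$ and $Z$ are independent, and $V$, $\sigma^2$ and $\alpha$ are unknown. Estimating $V$ is called vertex hunting. The task arises in hyperspectral unmixing, topic modeling and network analysis.

Chen, Ke and Zhang (2026), henceforth CKZ, estimate all three parameters by maximum likelihood and call the method VALISE. Their main result, Theorems 1 and 2 of their paper, is that for $r=K-1$ the estimator is root-$n$ consistent and asymptotically normal, with the inverse Fisher information as covariance. Their proof occupies Sections S3–S4 (pages 8–24) of their supplement and is the only one we know. Their Remarks 4 and 5 attribute its difficulty to the integral form of the density and to long calculations of its first two derivatives.

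Several nearby problems have been studied. Yurochkin et al. (2019) analyze a clustering estimator for symmetric $\alpha$. It has the root-$n$ rate without noise, but with noise their bound contains a term that does not vanish. Chakraborty and Nguyen (2026) obtain identifiability and parametric rates for mixtures of noisy polytopes whose dimension is lower than that of the sample space. They separate the noise by characteristic functions and isolate the vertices geometrically, and our argument follows the same order. For categorical data, Nguyen and Ho (2026) recover the vertices together with an unknown $\alpha$ through the Dirichlet mean transform and the geometry of moment spaces.

In this paper, we prove both theorems of CKZ under their assumptions, and for every $r\ge K-1$. The substance of the problem is to show that the model is identifiable and that its Fisher information is nonsingular. We obtain both facts from one expansion of the Laplace transform, without any Dirichlet moment formula.

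The tools are classical. Reading a noise level from a transform at infinity is standard in deconvolution (Butucea and Matias, 2005), and Gravin et al. (2012) recover the vertices of a polytope from its moments by way of its Laplace transform. Our use of Jensen's inequality is the easy half of the variational formula of Donsker and Varadhan (1975). The final step is the likelihood argument of Wald (1949) and Cramér (1946). Our contribution is the differentiated expansion in Proposition 1(b) and its use in this model.

Section 2 describes the method of proof, Section 3 states the theorems, and Section 4 is a discussion. All proofs are given in the Supplementary Materials that follow it.

## 2. The Method

### 2.1 The Laplace transform and its growth

Write $\theta=(\mathrm{vec}(V)',\sigma^2,\alpha')'$. Model (1.1) is defined on the open set

$$\Theta=\mathbb R^{rK}\times(0,\infty)\times(0,\infty)^K .$$

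For a permutation $\tau$, the *relabelling* $\theta_\tau$ replaces each pair $(V_k,\alpha_k)$ by $(V_{\tau(k)},\alpha_{\tau(k)})$. It leaves the law of $X$ unchanged. A direction in the parameter space is written $h=(\mathrm{vec}(U)',b,a')'$, where $U=(U_1,\dots,U_K)\in\mathbb R^{r\times K}$, $b\in\mathbb R$ and $a\in\mathbb R^K$. The symbol $\nabla$ always refers to $\theta$, and $\partial_h=h'\nabla$.

By independence, the Laplace transform of $X$ is

$$m(t;\theta)=\mathbb E_\theta\, e^{t'X}=e^{\sigma^2\|t\|^2/2}\;\mathbb E_{\pi\sim\mathrm{Dir}(\alpha)}\,e^{t'V\pi},\qquad t\in\mathbb R^r.\tag{2.1}$$

**Proposition 1.** *Fix $\theta\in\Theta$ and $u\in\mathbb R^r$, and let $\rho\to\infty$.*

*(a) We have*

$$\log m(\rho u;\theta)=\tfrac12\sigma^2\|u\|^2\rho^2+\rho\max_j u'V_j+o(\rho).\tag{2.2}$$

*(b) If $u'V_k>u'V_j$ for all $j\ne k$, then for every direction $h$,*

$$\partial_h\log m(\rho u;\theta)=\tfrac12 b\|u\|^2\rho^2+\rho\,u'U_k+o(\rho).\tag{2.3}$$

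The reason for (b) is that the weight $e^{\rho u'V\pi}$ pushes $V\pi$ towards the vertex $V_k$. The Dirichlet score is unbounded there, but its weighted mean is only $o(\rho)$.

### 2.2 Reading off the parameters

Neither $\alpha$ nor its perturbation $a$ appears in the leading terms of (2.2) and (2.3). We can therefore treat the variance first, the vertices next, and the Dirichlet parameter last.

**Proposition 2.** *Let $\theta\in\Theta$ have affinely independent vertices.*

*(a) If $\tilde\theta\in\Theta$ and $m(t;\tilde\theta)=m(t;\theta)$ for all $t$, then $\tilde\theta$ is a relabelling of $\theta$.*

*(b) If $\partial_h m(t;\theta)=0$ for all $t$, then $h=0$.*

## 3. Theoretical Properties

Let $\phi_r(x;\mu,\Sigma)$ denote the normal density. The density of $X$, the minus log-likelihood and the Fisher information are

$$f(x;\theta)=\mathbb E_{\pi\sim\mathrm{Dir}(\alpha)}\,\phi_r(x;V\pi,\sigma^2I_r),\qquad \ell(\theta)=-\sum_{i=1}^n\log f(X_i;\theta),\qquad I_\theta=-\mathbb E_\theta\nabla^2\log f(X;\theta).$$

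The data come from a fixed parameter $\theta^*$, and $\hat\theta_n$ is any measurable minimizer of $\ell$ over a parameter space $\mathcal H\subset\Theta$.

**Assumption 1.** The set $\mathcal H$ is compact and contains $\theta^*$ in its interior.

**Assumption 2.** The true vertices $V_1^*,\dots,V_K^*$ are affinely independent.

**Remark 1.** For $r=K-1$ these are the hypotheses of CKZ. Their bounds on the true variance and on $\alpha^*$ say that $\theta^*\in\Theta$. Their eigenvalue condition says that the matrix with columns $(1,V_k^{*\prime})'$ is invertible, which is Assumption 2. The set $\mathcal H$ may contain degenerate simplices, and it need not be convex or closed under relabelling.

With $W_k=(V_k',\alpha_k)'$, the loss used by CKZ is

$$d(\hat\theta_n,\theta^*)=\min_\tau\max_k\|\hat W_{n,k}-W^*_{\tau(k)}\|+|\hat\sigma_n^2-\sigma^{2,*}|.$$

**Theorem 1.** *Under Assumptions 1 and 2, there are data-dependent permutations $\tau_n$ with $\|\hat\theta_{n,\tau_n}-\theta^*\|=O_{\mathbb P}(n^{-1/2})$. Consequently $d(\hat\theta_n,\theta^*)=O_{\mathbb P}(n^{-1/2})$.*

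**Theorem 2.** *Under Assumptions 1 and 2, the matrix $I_{\theta^*}$ is positive definite. For any permutations $\tau_n$ as in Theorem 1,*

$$\sqrt n\,(\hat\theta_{n,\tau_n}-\theta^*)\ \xrightarrow{d}\ \mathcal N(0,I_{\theta^*}^{-1}).$$

**Remark 2.** CKZ also give a formula for $I_\theta$. Our proof does not need it, but it follows at once. Let $\psi$ be the digamma function, and set

$$M(x;\theta)=\mathbb E_{\pi\sim\mathrm{Dir}(\alpha)}\left[\begin{pmatrix}\pi\otimes(x-V\pi)/\sigma^2\\ \|x-V\pi\|^2/(2\sigma^4)\\ (\log\pi(k))_{k\le K}\end{pmatrix}\phi_r(x;V\pi,\sigma^2I_r)\right],\qquad 
c=\begin{pmatrix}0\\ r/(2\sigma^2)\\ (\psi(\alpha_k)-\psi(\|\alpha\|_1))_{k\le K}\end{pmatrix}.$$

Then $\nabla f=M-cf$. By (S.4) below, $\int M\,dx=c$ and $I_\theta=\int f^{-1}MM'\,dx-cc'$. This is their formula, since their matrix $J(\theta)$ equals $-cc'$.

## 4. Discussion

The proof is short for three reasons. First, identifiability and nonsingularity are read from the same two coefficients of the Laplace transform. Second, the data have Gaussian tails, so a crude bound $Ce^{C\|x\|}$ on the derivatives of $\log f$ suffices, and the derivatives need not be computed. Third, the relabelled estimator is itself an interior minimizer with probability tending to one. One Taylor expansion then yields both theorems, with no theory on a space of equivalence classes.

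Our comparison with the proof of CKZ rests on their main text and on the table of contents of their supplement. We have not seen the text of its Sections S3–S4, and we claim no novelty for the standard steps in our Section S4. Their separate results on misspecified models (their Theorems 3 and 4) are not treated here.

## Supplementary Materials

### S1. Notation

Let $\mathcal S_0=\{\pi\in(0,1)^K:\sum_k\pi(k)=1\}$, with the measure $d\pi=d\pi(1)\cdots d\pi(K-1)$. The Dirichlet density is

$$q_\alpha(\pi)=\Gamma(\|\alpha\|_1)\prod_k\frac{\pi(k)^{\alpha_k-1}}{\Gamma(\alpha_k)}.$$

When $\theta$ ranges over a compact set $\mathcal C\subset\Theta$, the letter $C$ denotes a positive constant that depends only on $\mathcal C$ and may change from line to line.

Put $L(\pi)=1-\sum_k\log\pi(k)$, and let $\epsilon>0$ be a lower bound for all the $\alpha_k$ on $\mathcal C$. Since $(1+y)^2\le Ce^{\epsilon y/2}$ for $y\ge0$,

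$$L(\pi)^2q_\alpha(\pi)\le w(\pi):=C\prod_k\pi(k)^{\epsilon/2-1}\qquad(\theta\in\mathcal C).\tag{S.1}$$

The function $w$ is integrable on $\mathcal S_0$. This justifies each differentiation under $\int d\pi$ below.

### S2. Proof of Proposition 1

In this section $\mathbb E$ and $\mathbb P$ refer to $\pi\sim\mathrm{Dir}(\alpha)$. Let $D=\max_j u'V_j-u'V\pi\ge0$.

(a) The function $D$ is continuous and vanishes at a corner of the simplex, so $\mathbb P(D<\delta)>0$ for every $\delta>0$. Since $e^{-\rho\delta}\,\mathbb P(D<\delta)\le\mathbb Ee^{-\rho D}\le1$ and $\delta$ is arbitrary,

$$\log\mathbb Ee^{-\rho D}=o(\rho).\tag{S.2}$$

By (2.1), this is (2.2).

(b) Let

$$s(\pi)=\partial_h\log q_\alpha(\pi)=\sum_ja_j\log\pi(j)+\text{constant},$$

and define the tilted expectation $\mathbb E_\rho\, g=\mathbb E(ge^{-\rho D})/\mathbb Ee^{-\rho D}$. Differentiating the logarithm of (2.1) gives

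$$\partial_h\log m(\rho u;\theta)=\tfrac12b\|u\|^2\rho^2+\rho\,u'U\,\mathbb E_\rho\pi+\mathbb E_\rho s.\tag{S.3}$$

The claim is unchanged by rescaling $h$, so we may assume $|a_j|<\alpha_j$ for all $j$. Then $\mathbb Ee^{|s|}<\infty$, because $e^{|s|}$ is at most a constant times $\prod_j\pi(j)^{-|a_j|}$. By Jensen's inequality and (S.2),

$$\rho\,\mathbb E_\rho D+\mathbb E_\rho|s|\ \le\ \log\mathbb E_\rho e^{\rho D+|s|}\ =\ \log\mathbb Ee^{|s|}-\log\mathbb Ee^{-\rho D}\ =\ o(\rho).$$

Both terms on the left are nonnegative. Hence $\mathbb E_\rho s=o(\rho)$ and $\mathbb E_\rho D\to0$. Now $D=\sum_{j\ne k}u'(V_k-V_j)\,\pi(j)$ has positive coefficients, so $\mathbb E_\rho\pi(j)\to0$ for $j\neq k$. Thus $U\,\mathbb E_\rho\pi\to U_k$, and (S.3) becomes (2.3). $\square$

### S3. Proof of Proposition 2

We use two elementary facts.

(i) *If $g$ is continuous and integrable on $\mathcal S_0$, and $\int e^{t'V\pi}g(\pi)\,d\pi=0$ for all $t$, then $g=0$.* By affine independence, $\pi\mapsto V\pi$ is injective on the closed simplex. The functions $e^{t'V\pi}$ therefore span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, the finite signed measure $g\,d\pi$ is zero.

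(ii) *If $\sum_ja_j\log\pi(j)$ is constant on $\mathcal S_0$, then $a=0$.* To see this, let one coordinate tend to $0$ and the others to $1/(K-1)$.

(a) Comparing coefficients in (2.2) gives $\tilde\sigma^2=\sigma^2$, and $\max_ju'\tilde V_j=\max_ju'V_j$ for all $u$. The columns of $\tilde V$ and of $V$ thus have the same convex hull. Its $K$ distinct extreme points $V_1,\dots,V_K$ must all occur among $\tilde V_1,\dots,\tilde V_K$, so $\tilde V=V$ after relabelling. Now (2.1) and (i) give $q_{\tilde\alpha}=q_\alpha$. Taking logarithms and using (ii) gives $\tilde\alpha=\alpha$.

(b) Fix $k$. The set $\{u:u'(V_k-V_j)>0\text{ for all }j\ne k\}$ is open and excludes $0$. It is nonempty because the vectors $V_k-V_j$, $j\neq k$, are linearly independent. For every $u$ in this set, the left side of (2.3) is zero, so $b=0$ and $u'U_k=0$. A linear form that vanishes on a nonempty open set is zero, so $U_k=0$. As $k$ was arbitrary, $U=0$.

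By (2.1), the hypothesis now reads $\int e^{t'V\pi}s(\pi)q_\alpha(\pi)\,d\pi=0$ for all $t$, with $s$ as in Section S2. Then (i) gives $s=0$, and (ii) gives $a=0$. $\square$

### S4. Proof of Theorems 1 and 2

**Lemma S1.** *The density $f(x;\theta)$ is positive and twice continuously differentiable in $\theta\in\Theta$. On any compact $\mathcal C\subset\Theta$, for all $x$ and $j=0,1,2$,*

$$\|\nabla^jf(x;\theta)\|\le Ce^{-\|x\|^2/C},\qquad\|\nabla^j\log f(x;\theta)\|\le Ce^{C\|x\|}.$$

*Proof.* Write $f=\int p\,d\pi$, where $p=\phi_r(x;V\pi,\sigma^2I_r)\,q_\alpha(\pi)$. Up to a smooth function of $\theta$ alone, $\log p$ equals

$$-\frac{\|x-V\pi\|^2}{2\sigma^2}+\sum_k(\alpha_k-1)\log\pi(k).$$

Its first and second derivatives are therefore bounded by $C(1+\|x\|^2)L(\pi)$. Hence $\|\nabla^jp\|\le C(1+\|x\|^2)^2L(\pi)^2p$ for $j\le2$.

Let $\phi_0=\phi_r(x;0,\sigma^2I_r)$. Since $V\pi$ is bounded, the ratio $\phi_r(x;V\pi,\sigma^2I_r)/\phi_0$ lies between $e^{-C(1+\|x\|)}$ and $e^{C(1+\|x\|)}$. With (S.1), this gives $\|\nabla^jp\|\le e^{C(1+\|x\|)}\phi_0\,w(\pi)$. Dominated convergence, applied on closed balls in $\Theta$, shows that $f$ is twice continuously differentiable with $\nabla^jf=\int\nabla^jp\,d\pi$. Thus, on $\mathcal C$,

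$$f\ge e^{-C(1+\|x\|)}\phi_0,\qquad\|\nabla^jf\|\le e^{C(1+\|x\|)}\phi_0\quad(j=0,1,2).$$

The first claimed bound follows. We also get $|\log f|\le C(1+\|x\|^2)$ and $\|\nabla^jf\|/f\le Ce^{C\|x\|}$, which give the second bound by the chain rule. $\square$

We use the uniform law of large numbers in the following form (Newey and McFadden, 1994, Lemma 2.4). *Let $X,X_1,X_2,\dots$ be i.i.d. and let $\mathcal C$ be compact. Suppose $g(x,\theta)$ is measurable in $x$ and continuous in $\theta\in\mathcal C$, and $\|g(x,\theta)\|\le G(x)$ with $\mathbb EG(X)<\infty$. Then $\mathbb Eg(X,\theta)$ is continuous, and $n^{-1}\sum_ig(X_i,\theta)$ converges to it in probability, uniformly on $\mathcal C$.* From now on, expectations are taken under $\theta^*$. Lemma S1 shows that $\mathbb Ee^{C\|X\|}<\infty$ for every $C$, so the law applies to $\log f$ and $\nabla^2\log f$ on $\mathcal H$.

*Step 1: the information is positive definite.* By the first bound of Lemma S1, we may differentiate $m(t;\theta)=\int e^{t'x}f(x;\theta)\,dx$ twice in $\theta$ under the integral sign. At $t=0$ this gives $\int\nabla f\,dx=0$ and $\int\nabla^2f\,dx=0$. Hence

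$$\mathbb E_\theta\nabla\log f=0,\qquad I_\theta=\mathbb E_\theta\{\nabla\log f\,(\nabla\log f)'\}.\tag{S.4}$$

If $h'I_{\theta^*}h=0$, then $\partial_hf(x;\theta^*)=0$ for almost every $x$. So $\partial_hm(t;\theta^*)=0$ for all $t$, and $h=0$ by Proposition 2(b).

*Step 2: consistency.* Let $\ell^*(\theta)=-\mathbb E\log f(X;\theta)$. The difference $\ell^*(\theta)-\ell^*(\theta^*)$ is a Kullback–Leibler divergence. It is continuous on $\mathcal H$, and by Proposition 2(a) it is positive unless $\theta$ is a relabelling of $\theta^*$. For each $\delta>0$, it is therefore bounded away from zero on the compact set $\{\theta\in\mathcal H:\min_\tau\|\theta_\tau-\theta^*\|\ge\delta\}$. On the other hand, $\ell(\hat\theta_n)\le\ell(\theta^*)$ implies

$$\ell^*(\hat\theta_n)-\ell^*(\theta^*)\le2\sup_{\mathcal H}|n^{-1}\ell-\ell^*|\xrightarrow{\mathbb P}0.$$

Let $\tau_n$ be the first permutation, in a fixed order, that minimizes $\|\hat\theta_{n,\tau}-\theta^*\|$. It follows that $\hat\theta_{n,\tau_n}\xrightarrow{\mathbb P}\theta^*$.

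*Step 3: the limit law.* Take any permutations $\tau_n$ for which $\tilde\theta_n:=\hat\theta_{n,\tau_n}\xrightarrow{\mathbb P}\theta^*$, and an open ball $B\subset\mathcal H$ centered at $\theta^*$. With probability tending to one, $\tilde\theta_n\in B$. On this event $\tilde\theta_n$ is an interior minimizer, because $\ell(\tilde\theta_n)=\ell(\hat\theta_n)=\min_{\mathcal H}\ell$. Hence

$$0=n^{-1/2}\nabla\ell(\tilde\theta_n)=n^{-1/2}\nabla\ell(\theta^*)+A_n\sqrt n\,(\tilde\theta_n-\theta^*),\qquad A_n=\int_0^1n^{-1}\nabla^2\ell\{\theta^*+v(\tilde\theta_n-\theta^*)\}\,dv.$$

The uniform law and consistency give $A_n\xrightarrow{\mathbb P}I_{\theta^*}$, which is invertible by Step 1. By (S.4) and the central limit theorem, $n^{-1/2}\nabla\ell(\theta^*)\xrightarrow{d}\mathcal N(0,I_{\theta^*})$. Slutsky's lemma yields

$$\sqrt n\,(\tilde\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,I_{\theta^*}^{-1}).$$

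This proves Theorem 2. Applied to the permutations of Step 2, it gives $\|\tilde\theta_n-\theta^*\|=O_{\mathbb P}(n^{-1/2})$. Since $d(\hat\theta_n,\theta^*)\le2\|\tilde\theta_n-\theta^*\|$, Theorem 1 follows. $\square$

## References

Butucea, C. and C. Matias (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli 11*, 309–340.

Chakraborty, S. and X. Nguyen (2026). Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236.

Chen, D., Z. T. Ke, and S. Zhang (2026). VALISE: A robust vertex hunting algorithm. *Statistica Sinica 36*, 1323–1345, with online supplement.

Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.

Donsker, M. D. and S. R. S. Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics 28*, 1–47.

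Gravin, N., J. Lasserre, D. V. Pasechnik, and S. Robins (2012). The inverse moment problem for convex polytopes. *Discrete & Computational Geometry 48*, 596–621.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Volume 4, pp. 2111–2245. Elsevier.

Nguyen, V. and N. Ho (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics 20*, 595–601.

Yurochkin, M., A. Guha, Y. Sun, and X. Nguyen (2019). Dirichlet simplex nest and geometric inference. In *Proceedings of the 36th International Conference on Machine Learning*. arXiv:1905.11009.
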